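# How Wrong Can a Spatial Weight Matrix Be? Breakdown Points for Identification without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial weight matrix supplied by an expert is rarely exact. Lam and Souza (2019) repair it with a sparse adjustment estimated from instruments. We ask how many errors can be repaired from the covariance matrix of the outcomes alone. Let the disturbances be uncorrelated with unknown variances, and let each row and column of the expert matrix contain at most $s$ errors in unknown positions. For almost all large directed regular networks of fixed degree $d$, the breakdown value of $s/d$ tends, as $d$ grows, to $2/3$ if the expert supplies weights up to a non-zero scale. It tends to $1/2$ if the expert supplies only the links. Below these points every admissible weight matrix is identified. Under boundedness and sampling conditions it is also estimated consistently in average row error, for $N$ units and $T$ periods with $\log N/T\to0$. Above these points identification fails. For an arbitrary network with generic weights we determine the breakdown point up to constants, and it is of order $\sqrt d$ for generic planar distance-decay weights with comparable degrees. We also give a sufficient condition for identification when the disturbances have an unknown sparse inverse covariance matrix.

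*Key words and phrases.* Spatial weight matrix; sparse adjustment; global identification; breakdown point; random regular network; correlated effects.

## 1 Introduction

Conclusions drawn from a spatial lag model depend on a matrix that the researcher usually writes down in advance. Lam and Souza (2019) treat this matrix as fallible expert knowledge, so that the truth is a linear combination of specified matrices plus a sparse adjustment. Their formulation raises a basic question. How wrong may the expert be before the data can no longer correct the mistakes?

With expert matrices present, their theory allows $o(N^{1/2})$ substantial adjustments in the whole $N\times N$ matrix. It assumes identification (their Assumption M5), and requires a cross-moment matrix between instruments and outcomes to have rank $N$ (their Assumption R4). When the covariates are common to all units, as market factors are, that matrix has rank at most one. Information about individual links must then come from the co-movement of the outcomes.

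Related econometric methods also rely on exogenous variation. Chernozhukov, Huang and Wang (2021) develop inference for sparse deviations from a given network using instruments. Rose (2018) and de Paula, Rasul and Souza (2025) identify unknown networks through unit-specific covariates. Lewbel, Qu and Tang (2025) adjust instrumental variable estimators for randomly misclassified links. In a different direction, Li, de Paula and Wang (2026) treat dense measurement error using low-rank and sparse structure.

The covariance matrix by itself determines the structural equations only up to a rotation. Bhattacharjee and Jensen-Butler (2013) resolve this by restrictions such as symmetry. For linear structural equation models, Drton, Foygel and Sullivant (2011), Foygel, Draisma and Drton (2012) and Boushehrian, Salehkaleybar and Kiyavash (2026) study identification when the graph is known. Ghassami et al. (2020) use rotations to describe equivalent graphs. Bendory et al. (2024) show that a Gram matrix determines its factor within a generic affine image of a low-dimensional set. Sparsity in the given coordinates is not of that form. To our knowledge, none of these works determines how many errors in a given network can be tolerated.

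We obtain three kinds of results.

1. **Exact breakdown points.** On almost every directed regular network of large fixed degree $d$, with uncorrelated disturbances, the weight matrix is identified up to about $2d/3$ errors per row and column. The expert weights can be any non-zero numbers, including equal ones. If only the links are supplied, the limit is about $d/2$. Under boundedness and sampling conditions, consistent estimation is possible up to these limits with $N$ far larger than $T$.
2. **Every network.** With generic weights and uncorrelated disturbances, one combinatorial index gives the breakdown point up to constants. It ranges from order $\sqrt d$ for geographic networks to order $d$ for networks whose neighbourhoods hardly overlap.
3. **Correlated disturbances.** With generic weights and sufficiently large degrees, wrong links can be separated from an unknown sparse pattern of partial correlations among the disturbances.

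Each identification result is global and holds for every admissible adjustment. Randomness and genericity concern only the expert's specification, and the errors may depend on that specification in any way.

Section 2 presents the model and the example behind the two constants. Section 3 states the assumptions and theorems. Section 4 treats distance-based weights, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Model and Motivation

Consider

$$y_t=\mu+Wy_t+\epsilon_t,\qquad E\epsilon_t=0,\qquad \operatorname{var}(\epsilon_t)=\Omega^{-1},\qquad t=1,\dots,T. \tag{2.1}$$

Let $\Sigma=\operatorname{var}(y_t)$. If exogenous covariates are present, read $\Sigma$ as the covariance matrix left after projecting them out. Then

$$\Theta:=\Sigma^{-1}=(I-W)^{\mathrm T}\Omega(I-W). \tag{2.2}$$

A quantity is *identified* in a model if any two members of the model with the same $\Sigma$ give it the same value. With independent Gaussian periods and unrestricted $\mu$, the data in (2.1) carry no further information on $W$.

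### 2.1 Two kinds of expert knowledge

A *network* $G$ is a set of ordered pairs $(i,l)$ with $i\ne l$. Unit $i$ has neighbours $\mathcal N_i=\{l:(i,l)\in G\}$ and degree $|\mathcal N_i|$. The network is *$d$-regular* if it has $d$ pairs in each row and each column. A matrix, or a set of positions, is *$s$-sparse* if it has at most $s$ non-zero entries in each row and each column.

The expert may supply only $G$, saying who influences whom. An error is then a missing or spurious link, and all weights are unknown. Alternatively, as in Lam and Souza (2019), the expert supplies matrices $W_{01},\dots,W_{0M}$ with zero diagonals, and

$$W=\sum_{r=1}^M\delta_rW_{0r}+A. \tag{2.3}$$

An error is now any non-zero entry of $A$. When $M=1$ we write $W=\rho W_0+A$.

### 2.2 Where the two constants come from

Let $W_0$ have $d$-regular support, and take units $i,j$ for which $\{i\}\cup\mathcal N_i$ and $\{j\}\cup\mathcal N_j$ are disjoint. Split row $i$ of $\rho W_0$ as $f_i+g_i$, where $g_i$ keeps $n$ of its entries and $f_i$ keeps the other $d-n$. Split row $j$ likewise. For small $\tau\neq0$, let $W$ and $W'$ agree with $\rho W_0$ except for the rows

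$$\begin{aligned}
w_i&=f_i+\frac{g_i-\tau g_j}{1+\tau^2}, & w_i'&=f_i+g_i+\tau(f_j-e_j),\\
w_j&=f_j+\frac{g_j+\tau g_i}{1+\tau^2}, & w_j'&=f_j+g_j-\tau(f_i-e_i).
\end{aligned}\tag{2.4}$$

Here $e_i$ is the $i$th unit vector. The rows of $I-W$ and $I-W'$ satisfy $b_i'=b_i+\tau b_j$ and $b_j'=b_j-\tau b_i$. Take $\Omega=I$, and obtain $\Omega'$ by replacing its $i$th and $j$th diagonal entries with $(1+\tau^2)^{-1}$. The two models then have the same $\Theta$.

The altered rows have $2n$ wrong weights under $W$ and $d-n+1$ under $W'$. These counts balance near $2d/3$. If only wrong links count, the numbers are $n$ and $d-n+1$, which balance near $d/2$.

An adversary could instead alter all $N$ equations at once and arrange cancellations among them. Our main theorem says that, on almost every regular network, this gains asymptotically nothing.

## 3 Identification and Estimation

### 3.1 Assumptions

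Write $\|\cdot\|_\infty$ for the largest absolute row sum and $\|\cdot\|_{\max}$ for the largest absolute entry. Throughout, $s\ge1$ is an integer.

**M1.** $W$ has zero diagonal and $\|W\|_\infty<1$.

**M2.** $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$ with unknown $\omega_i>0$.

**M2′.** $\Omega$ is positive definite and $q$-sparse, with unknown support.

**M3** (link model). The symmetric difference of $\operatorname{supp}W$ and $G$ is $s$-sparse.

**M3′** (weight model). Equation (2.3) holds with $\delta\ne0$ and an $s$-sparse $A$.

The next two assumptions are used only for estimation.

**R1.** For a fixed $\kappa>1$, $\|W\|_\infty\le1-1/\kappa$ and $1/\kappa\le\omega_i\le\kappa$. Under M3, the non-zero entries of $W$ on $G$ have magnitude at least $1/(\kappa d)$. Under M3′ with $M=1$, the non-zero entries of $\rho W_0$ have magnitudes in $[1/(\kappa d),1]$.

**R2.** The $\epsilon_t$ are independent over $t$, and their coordinates have uniformly bounded sub-Gaussian norms.

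### 3.2 Explanations for the assumptions

We impose no signs, symmetry or acyclicity on $W$. Two other restrictions cannot be dropped.

First, errors must be limited in columns as well as rows. Let $\|\rho W_0\|_\infty<1$ and choose two columns of $I-\rho W_0$. Let $P$ be a small rotation of the plane orthogonal to all the other columns. Replace each chosen column $k$ by $P^{\mathrm T}e_k/P_{kk}$ to obtain $B$, and by $Pe_k/P_{kk}$ to obtain $B'$. Then $B'=P^2B$, so two distinct models with only two errors per row have the same covariance matrix.

Second, some expert matrices must be excluded. Suppose $W_0$ is symmetric and translation invariant on a torus, and $L$ is a shift with $L\ne L^{\mathrm T}$. Then $I-\rho W_0-aL$ is normal, so the adjustments $aL$ and $aL^{\mathrm T}$ are indistinguishable when $\Omega=I$. This kind of ambiguity on lattices goes back to Whittle (1954).

### 3.3 Main results

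**Theorem 1** (Breakdown points). *Assume M1 and M2. For each $\varepsilon\in(0,1/6)$ there is $d_0(\varepsilon)$ with the following property. Fix $d\ge d_0(\varepsilon)$, and choose $G$ uniformly among the $d$-regular networks on $N$ units. With probability $1-O(N^{-1})$, the following statements hold simultaneously for every $W_0$ with support $G$.*

*(a) In the link model, $(W,\Omega)$ is identified if $s\le(1/2-\varepsilon)d$.*

*(b) In the weight model with $M=1$, $(W,\Omega)$ is identified if $s\le(2/3-\varepsilon)d$.*

*(c) In the same weight model, $(\rho,A)$ is identified if and only if $s<d/2$. For $s\ge d/2$ it is not determined even by $W$.*

*Conversely, for every $d$-regular $G$ with $N\ge2(d+1)^2$ and every such $W_0$, the matrix $W$ is not identified in the link model if $s\ge d/2+2$, nor in the weight model if $s\ge2d/3+2$.*

Part (b) allows a majority of the links reported for every unit to be false. By part (c), the covariance matrix identifies the spatial autoregressive parameter over the whole range of $s$ in which knowledge of $W$ itself would.

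For estimation, let $\widehat\Sigma$ be the sample covariance matrix. Let $(\widehat W,\widehat\Omega)$ minimize $\|\Sigma(W,\Omega)-\widehat\Sigma\|_{\max}$ over the members of the model that satisfy R1, which form a compact set. Define

$$\ell(W,W')=N^{-1}\sum_{i,j}|w_{ij}-w'_{ij}|.$$

**Theorem 2** (Estimation up to the breakdown point). *Fix $\varepsilon$, $d\ge d_0(\varepsilon)$ and $\kappa$. Assume M1, M2, R1 and R2.*

*(a) For $G$ in a set of probability $1-O(N^{-1})$, and $s$ as in Theorem 1(a) or 1(b), $E\,\ell(\widehat W,W)\to0$ uniformly over the corresponding model whenever $N\to\infty$ and $\log N/T\to0$. In the weight model with $s<d/2$, also $\widehat\rho/\rho\to1$ in probability.*

*(b) Let $\kappa\ge4$, let $W_0$ have equal weights $1/d$, and let the disturbances be Gaussian. Under the conditions of the converse in Theorem 1, every estimator has worst-case expected loss at least $c(d)>0$, for all $T$.*

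We turn to arbitrary networks. Put $\mathcal N(J)=\bigcup_{i\in J}\mathcal N_i$ and

$$\sigma(G)=\min_{|J|\ge2}\max\left\{|J|,\ \frac{|\mathcal N(J)|}{|J|}\right\}. \tag{3.1}$$

If all degrees equal $d\ge2$, then $\sqrt d\le\sigma(G)\le d$. The index is small when a few units have nearly the same neighbours.

Write $W_{0r}=D_rX_r$, where $X_r$ holds raw weights on a network $G_r$. The matrix $D_r$ is positive diagonal and may depend on the raw weights, as it does under row normalization. A statement holds for *generic weights* if it holds, for all $D_r$, whenever the raw weights avoid the zero set of some non-zero polynomial.

**Theorem 3** (Every network). *Assume M1, M2 and M3′. Let $G_1,\dots,G_M$ be arbitrary networks and $\sigma=\min_r\sigma(G_r)$.*

*(a) If $24(s+M+1)<\sigma$, then $(\delta,A,\Omega)$ is identified for generic weights.*

*(b) If $s\ge4\sigma$, then $W$ is not identified, whatever the weights.*

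Individual $\delta_r$ may vanish, so part (a) also identifies which expert matrices belong in the model.

**Theorem 4** (Correlated disturbances). *Assume M1, M2′ and M3′, and let all degrees in every $G_r$ be at least $d$.*

*(a) If $d\ge40q\{s(s+M)+q\}$, then $(\delta,A,\Omega)$ is identified for generic weights.*

*(b) Suppose every $G_r$ is undirected, has degrees at most $\kappa d$, and has each unit in at least $d^2/\kappa$ triangles. Then the same holds for generic symmetric raw weights, with $40$ replaced by a constant depending on $\kappa$.*

Under these conditions, the covariance matrix determines whether two units influence one another, in which directions, and whether their shocks are partially correlated. These effects may occur together.

## 4 Illustration: distance-based weights

Place the units in the plane and link two of them if their distance $\ell_{ij}$ is at most $h\in(0,\infty]$. Use the raw weights $\exp(-\theta\ell_{ij})$ or $\ell_{ij}^{-\theta}$, with or without row normalization.

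**Corollary 1.** *Assume M1, M2 and M3′ with this single expert matrix. Suppose the degrees lie in $[d,\kappa d]$ with $d\ge24$. For almost every set of locations and all but finitely many $\theta>0$, $(\rho,A,\Omega)$ is identified if $s\le c_\kappa\sqrt d$. It is not identified if $s\ge C_\kappa\sqrt d$. The positive constants depend only on $\kappa$.*

Without a distance cutoff $d=N-1$, so the adjustment may have order $N^{3/2}$ non-zero entries. Comparison with Theorem 1 shows the cost of geography: overlapping neighbourhoods reduce the tolerance from order $d$ to order $\sqrt d$.

## 5 Conclusion

With uncorrelated disturbances, an imperfect specification of the weight matrix can take the place of instruments. On almost all directed regular networks of large degree, it may contain up to about $2d/3$ wrong weights, or $d/2$ wrong links, per row and column. For generic weights on other networks, the overlap of neighbourhoods determines the order of the tolerance.

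These results describe what the data can reveal. The constant $d_0(\varepsilon)$ from our proof is large. We give neither a convergence rate nor a polynomial-time algorithm for the estimator in Theorem 2, and we do not claim that the dependence on $q$ in Theorem 4 is sharp.

## Supplementary Material

### S.1 A property of random networks

View $G$ as a bipartite graph between rows and columns. Call a $d$-regular $G$ *incompressible* if it has the following two properties.

**G1.** $|\mathcal N_i\cap\mathcal N_j|\le2$ for $i\ne j$.

**G2.** Let $R$ be a set of rows, and let $F$ be a bipartite graph between $R$ and the columns with all degrees at most $3d$. If the ends of every $(i,l)\in G$ with $i\in R$ are within distance 15 in $F$, then $|F|\ge(d-2)|R|$.

Property G2 is a finite form of the notion of cost of Gaboriau (2000) and Elek (2007).

**Lemma 1.** *For fixed $d\ge3$, a uniform $d$-regular network is incompressible with probability $1-O(N^{-1})$.*

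*Proof.* Give each row and column $d$ half-edges, and match the two sides uniformly. For fixed $d$, the probability of having no repeated pair and no pair $(i,i)$ stays bounded away from zero. Conditionally on this event the network is uniform (Bender, 1974; see also Bollobás, 1980). It therefore suffices to treat the random matching. There, any $n$ given distinct pairs all occur with probability at most

$$d^{2n}\frac{(Nd-n)!}{(Nd)!}\le\left(\frac{ed}{N}\right)^n .$$

Hence G1 fails with probability at most $N^5(ed/N)^6$.

For G2, there are at most $N^r(3d+1)^rN^{(d-2)r}$ choices of $(R,F)$ with $|R|=r$ and $|F|<(d-2)r$. Each is compatible with at most $(3d)^{16dr}$ choices of $(\mathcal N_i)_{i\in R}$. Each of those has probability at most $(ed/N)^{dr}$. The total is at most $\sum_{r\ge1}(C_d/N)^r=O(N^{-1})$. ∎

### S.2 Discrepancies that cannot cancel

Let $c_i,c_i'\in\mathbb R^N$ for $i=1,\dots,N$. Define error sets, and a constant $b$, in one of two ways.

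- **Link case.** $E_i=\operatorname{supp}c_i\,\triangle\,\mathcal N_i$, $E_i'=\operatorname{supp}c_i'\,\triangle\,\mathcal N_i$, and $b=1/2$.
- **Weight case.** $E_i=\operatorname{supp}(c_i-x_i)$, $E_i'=\operatorname{supp}(c_i'-\lambda_ix_i)$, and $b=2/3$. Here $\operatorname{supp}x_i=\mathcal N_i$ and $\lambda_i\ne0$.

Put

$$\Delta_i=c_ic_i^{\mathrm T}-c_i'c_i'^{\mathrm T},\qquad R=\{i:\Delta_i\ne0\}.$$

Call row $i$ *exposed* if, for some $k\ne l$, it is the only row with $\Delta_i(k,l)\ne0$. Such entries play the role of unique neighbours in expander codes (Sipser and Spielman, 1996).

**Proposition 1.** *Let $G$ be incompressible, $d\ge d_0(\varepsilon)$ and $s_1=(b-\varepsilon)d+1$. Suppose $\{(i,k):k\in E_i\}$ and $\{(i,k):k\in E_i'\}$ are $s_1$-sparse. Then at least $\varepsilon|R|/12$ rows are exposed.*

*Proof.* Suppose fewer rows are exposed. We construct a graph $F$ that violates G2. Throughout, $d$ is large, $m=\lceil d^{1/4}\rceil$, and $o(d)$ denotes a quantity depending only on $d$.

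Let $H$ consist of the edges $(i,k)$ with $i\in R$ and $k\in\mathcal N_i\cup E_i\cup E_i'$. Its degrees are at most $3d$. Each of $c_i,c_i'$ is non-zero on at least $d/3$ columns of $\mathcal N_i$. Give each edge of $H$ the budget

$$\beta(i,k)=\tfrac12\mathbf 1\{k\in\mathcal N_i\}+\tfrac14\mathbf 1\{k\in E_i\}+\tfrac14\mathbf 1\{k\in E_i'\}.$$

Every budget is at least $1/4$, and the total is at most $(d+s_1)|R|/2$.

An edge $(i,k)$ is *live* if $(c_{ik},c_{ik}')\ne(0,0)$, and *dead* otherwise. A dead edge has $k\in\mathcal N_i\cap E_i\cap E_i'$, so its budget is 1. If $\Delta_i(k,l)\neq0$, then $(i,k)$ and $(i,l)$ are live edges of $H$.

**Step 1: two kinds of rows.** Call $i\in R$ *passive* if, for some sign $\theta\in\{-1,1\}$, the vector $c_i-\theta c_i'$ has at most $m^2+1$ non-zero entries. Fix such a sign, and call the edges in that support *core* edges. There is at least one, since $\Delta_i\ne0$. For $l$ outside the core,

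$$\Delta_i(k,l)=c_{il}(c_{ik}-\theta c_{ik}'). \tag{S.1}$$

A live non-core edge of a passive row has both entries non-zero, so its budget is at least $1/2$.

Call the other rows of $R$ *active*. A live edge $(i,k)$ of an active row is *weak* if row $k$ of $\Delta_i$ has at most $m^2+1$ non-zero entries.

An active row has at most $m^2+1$ weak edges. To see this, put $z_l=(c_{il},c_{il}')$. If $(i,k)$ is weak, all but at most $m^2+1$ of the $z_l$ lie on the line $\{(a,a'):c_{ik}a=c_{ik}'a'\}$. Since the row is active, this line is not $a=\pm a'$, and so it does not contain $z_k$. At least $d/3>2(m^2+1)$ of the $z_l$ are non-zero, so every weak edge of the row gives the same line. All weak edges are therefore among the exceptions to that one line.

**Step 2: a small initial graph.** For $(i,k)\in H$, consider the rows $j\ne i$ adjacent to $k$. Call $j$ heavy if it shares at least $m$ columns with $i$ in $H$, and light otherwise. Let $Q_{ik}$ be the set of columns $l\ne k$ adjacent both to $i$ and to one of these light rows.

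If $|Q_{ik}|>m^2$, there are $m$ edge-disjoint paths $i,l,j,k$. Indeed, choose $l\in Q_{ik}$ and a light row $j$ adjacent to it, discard the fewer than $m$ columns shared by $i$ and $j$, and repeat.

Form $S\subset H$ by keeping each edge independently with probability $p=d^{-1/16}$. Call two distinct rows *close* if they have a common neighbour in $S$. Say that $(i,k)$ *fails* if one of its heavy rows is not close to $i$, or if $|Q_{ik}|>m^2$ and $S$ has no path of length three from $i$ to $k$. The probability of failure is at most

$$3d\,e^{-p^2m}+e^{-p^3m},$$

which tends to zero with $d$. We can thus fix $S$ so that $S$ and the failed edges together number $o(d)|R|$.

Let $F_0$ consist of $S$, the failed edges, the core edges, the weak edges, and all edges of exposed rows. Then

$$|F_0|\le\{\varepsilon d/4+o(d)\}|R|. \tag{S.2}$$

An edge is *reached* if its ends are within distance three in $F_0$. Every unreached edge $(i,k)$ has the following property.

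**(P)** Row $i$ is not exposed and $|Q_{ik}|\le m^2$. If $l\notin Q_{ik}\cup\{k\}$ is adjacent to $i$, then every other row adjacent to both $k$ and $l$ is close to $i$.

**Step 3: coupled edges.** Call two distinct edges of $H$ *coupled* in either of two situations:

- (i) they lie in the same column and their rows are close;
- (ii) they are live non-core edges of passive rows, and lie on a four-cycle whose other two edges are core edges.

Suppose $F\supset F_0$. If the ends of an edge are within distance $n$ in $F$, then the ends of any edge coupled to it are within distance $n+2$.

Every unreached live edge $(i,k)$ of an active row is coupled to another edge. It is not weak, so $\Delta_i(k,l)\ne0$ for some $l\notin Q_{ik}\cup\{k\}$. Since $i$ is not exposed, another row $j$ has $\Delta_j(k,l)\ne0$. By (P), $j$ is close to $i$.

Call an edge *dependent* if it is live, unreached and coupled to no other edge. A dependent edge $(i,l)$ must be a non-core edge of a passive row, so its budget is at least $1/2$. Choose a core edge $(i,k)$. By (S.1), $\Delta_i(k,l)\ne0$, so some $j\ne i$ has $\Delta_j(k,l)\ne0$.

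This row $j$ is active. If it were passive, (S.1) would make at least one of $(j,k),(j,l)$ a core edge. If both were core edges, $(i,l)$ would be reached. If exactly one were, $(i,l)$ would be coupled by (ii).

Consequently, the ends of a dependent edge are joined by one core edge and two edges that are not dependent.

**Step 4: thin pairs.** Consider the graph whose vertices are the edges of $H$, with adjacency given by coupling. A component is a *thin pair* if it consists of two unreached edges, contains an edge of $G$, and has total budget below 1.

One member of a thin pair is then $(i,l)\in G$ with $l\notin E_i\cup E_i'$. The other has budget $1/4$, so the coupling is of type (i). Write this other member as $(j(l),l)$. It lies outside $G$, and exactly one of $c_{j(l),l},c'_{j(l),l}$ is non-zero. The pair has budget $3/4$. Among the rows adjacent to $l$, only $j(l)$ is close to $i$, and only $i$ is close to $j(l)$.

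In the link case there are at most $2s_1|R|$ thin pairs, because each contains a different error position.

In the weight case we claim that there are at most $\{s_1+o(d)\}|R|$. Fix $i$, and let $\mathcal T$ be the set of columns $l$ for which $(i,l)$ is the $G$-edge of a thin pair. Label $l\in\mathcal T$ by the row $j(l)$ and by which of its two entries in column $l$ is non-zero.

Take $l\in\mathcal T$ and $k\in\mathcal T\setminus(Q_{il}\cup\{l\})$. By (P), a row $j\ne i$ has $\Delta_j(k,l)\ne0$ exactly when $k$ and $l$ have the same label and $j=j(l)$. Neither $i$ nor $j(l)$ is exposed. Therefore

$$k\text{ and }l\text{ have the same label}\iff\Delta_i(k,l)=(1-\lambda_i^2)x_{ik}x_{il}\ne0. \tag{S.3}$$

If $\lambda_i^2\ne1$, all but at most $m^2$ columns of $\mathcal T$ have the same label. They lie in one error set, so $|\mathcal T|\le s_1+m^2$.

If $\lambda_i^2=1$, then (S.3) shows that each label occurs at most $m^2+1$ times. To bound the number of labels, put $j=j(l)$. Row $l$ of $\Delta_j$ is a non-zero multiple of $c_j$ or $c_j'$, so $\Delta_j(k,l)\ne0$ for at least $d/3$ columns $k\in\mathcal N_j$. For each such $k\notin Q_{jl}$, another row has a non-zero $(k,l)$ entry. By (P) for the edge $(j,l)$, that row is close to $j$, so it is $i$.

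Thus $i$ is adjacent in $H$ to at least $d/4$ columns of $\mathcal N_j$. By G1, thirteen such rows $j$ would give $i$ degree at least $13d/4-156>3d$. There are therefore at most 24 labels, and $|\mathcal T|\le24(m^2+1)$. This proves the claim.

**Step 5: construction of $F$.** Set aside the two-edge components that contain a reached edge. The ends of their edges are already within distance five in $F_0$. Call each remaining two-edge component a *piece*, with either edge as its centre.

Divide each larger component into pieces as follows. Choose a maximal family of disjoint three-vertex paths in the coupling graph. What remains has components with at most two vertices, and we attach each of them to an adjacent chosen path. Every resulting piece has at least three members. All are within three couplings of the middle of its path, which we take as its centre.

Adding the centre of a piece to $F_0$ brings the ends of every edge in that piece within distance seven.

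Let $h$ be the number of pieces containing no edge of $G$, and $g$ the number of dependent edges. Obtain $F$ by adding to $F_0$:

1. every uncoupled dead edge;
2. the centre of every piece containing an edge of $G$;
3. either the centres of the other $h$ pieces or the $g$ dependent edges, whichever are fewer.

If the dependent edges are added, every edge of $G$ with row in $R$ has its ends within distance seven. If the centres are added, this holds for every non-dependent edge of $H$. By Step 3, the dependent edges then have their ends within distance $1+7+7=15$. In both cases $F\subset H$ meets the hypotheses of G2.

It remains to count. Each edge in item 1 has budget 1. Each piece in item 2 has budget at least 1, except that a thin pair falls short by $1/4$. The $h$ pieces and the $g$ dependent edges each have budget at least $1/2$, and $\min(h,g)\le(h+g)/2$. All these sets of edges are disjoint.

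The number of added edges is therefore at most the total budget plus one quarter of the number of thin pairs. After division by $|R|$, this is at most

$$\frac d2+s_1\quad\text{in the link case},\qquad \frac d2+\frac{3s_1}4+o(d)\quad\text{in the weight case}.$$

Both quantities are at most $(1-3\varepsilon/4)d+o(d)$. Together with (S.2), this gives

$$|F|\le\{(1-\varepsilon/2)d+o(d)\}|R|<(d-2)|R|$$

for $d\ge d_0(\varepsilon)$, contradicting G2. ∎

### S.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By Lemma 1 we may take $G$ incompressible. Given two members of a model, put

$$c_i=\sqrt{\omega_i}\,(e_i-w_i),\qquad c_i'=\sqrt{\omega_i'}\,(e_i-w_i').$$

In the weight model, let $x_i$ be row $i$ of $-\sqrt{\omega_i}\,\rho W_0$, and put $\lambda_i=\rho'\sqrt{\omega_i'}/(\rho\sqrt{\omega_i})$. The error sets consist of the errors in the model and the diagonal position, so Proposition 1 applies.

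By (2.2), $\Theta-\Theta'=\sum_i\Delta_i$. If $\Sigma=\Sigma'$, no row is exposed, and hence $R$ is empty. Thus $c_i=\pm c_i'$ for every $i$. Both vectors have a positive $i$th entry, so they are equal. This proves (a) and (b).

For (c), let $s<d/2$. By (b), equal covariance matrices imply $(\rho-\rho')W_0=A'-A$. The right side has fewer than $d$ non-zero entries per row, so $\rho=\rho'$ and $A=A'$.

If $s\ge d/2$, decompose the regular bipartite graph $G$ into $d$ perfect matchings. This gives $W_0=W_1+W_2$ with both terms $s$-sparse. For small, distinct, non-zero $\rho$ and $\rho'$, the matrix $\rho W_1+\rho'W_2$ has an admissible representation with either coefficient.

For the converse, a greedy choice gives at least $N/(d+1)^2$ units whose sets $\{i\}\cup\mathcal N_i$ are disjoint. Apply (2.4) to two of them, with small $\rho$ and $\tau$. Take $n=\lfloor d/2\rfloor$ in the link model and $n=\lfloor d/3\rfloor$ in the weight model. ∎

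**Proof of Theorem 2.** Let $G$ be incompressible. We first show that for each $\eta>0$ there is $\gamma>0$, not depending on $N$, such that any two members of the model satisfying R1 obey

$$\|\Theta-\Theta'\|_{\max}\le\gamma\quad\Longrightarrow\quad\ell(W,W')\le\eta. \tag{S.4}$$

Use the vectors from the preceding proof. Row $i$ involves at most $3d$ columns. Up to relabelling these columns, there are finitely many patterns $(i,\mathcal N_i,E_i,E_i')$.

For each pattern, consider all row data $(c_i,c_i')$ that obey the bounds in R1 and have errors only within $E_i,E_i'$. In the weight case include $(x_i,\lambda_i)$ in the data, and let them vary within the bounds implied by R1. These data form a compact set on which $\Delta_i$ is continuous. On this set, $\lambda_i$ and the entries of $x_i$ on $\mathcal N_i$ stay away from zero.

For each $\tau>0$ there is consequently $f(\tau)\in(0,\tau/(3d))$ with the following property. Any row data can be replaced by data in the same compact set whose matrix $\widetilde\Delta_i$ satisfies

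$$\|\widetilde\Delta_i-\Delta_i\|_{\max}<\tau,\qquad \widetilde\Delta_i(k,l)=0\ \text{ whenever }|\Delta_i(k,l)|\le f(\tau). \tag{S.5}$$

Otherwise, take counterexamples with $f\to0$. Pass to a convergent subsequence with a fixed pattern and a fixed set of small entries. Its limit is a valid replacement for all late terms, a contradiction.

Choose $\tau_0>0$ and an integer $n_0$. Put $\tau_{n+1}=f(\tau_n)$ and $\gamma=\tau_{n_0}$. For some $n<n_0$, at most $9d^2N/n_0$ rows have an entry of $\Delta_i$ with magnitude in $(\tau_{n+1},\tau_n]$. Call these rows intermediate. Apply (S.5) with $\tau=\tau_n$ to every row. The new family satisfies the hypotheses of Proposition 1, which allows arbitrary $x_i$ with support $\mathcal N_i$ and arbitrary non-zero $\lambda_i$.

Suppose $i$ shares no column with an intermediate row, and $\widetilde\Delta_i(k,l)\ne0$. Then $|\Delta_i(k,l)|>\tau_n$. At most $3d$ rows contribute to $\sum_j\Delta_j(k,l)$, and this sum has magnitude at most $\tau_{n+1}$. Hence some $j\ne i$ has $|\Delta_j(k,l)|>\tau_{n+1}$. That row is not intermediate, so $|\Delta_j(k,l)|>\tau_n$ and $\widetilde\Delta_j(k,l)\ne0$. Thus $i$ is not exposed in the new family.

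At most $81d^4N/n_0$ rows are therefore exposed. By Proposition 1, all but at most $972d^4N/(\varepsilon n_0)$ rows have $\widetilde\Delta_i=0$, and so $\|\Delta_i\|_{\max}<\tau_0$. Row $i$ of $\Delta_i$ is $\omega_i(e_i-w_i)-\omega_i'(e_i-w_i')$. For these rows, $|\omega_i-\omega_i'|\le\tau_0$ and $\|w_i-w_i'\|_{\max}\le2\kappa\tau_0$. Every other row contributes at most 2 to $N\ell(W,W')$. Hence

$$\ell(W,W')\le6d\kappa\tau_0+\frac{1944\,d^4}{\varepsilon n_0}.$$

Taking $\tau_0$ small and $n_0$ large proves (S.4).

Under R1, the absolute row and column sums of $\Theta$ are bounded in terms of $d$ and $\kappa$. Since $\Theta-\Theta'=\Theta(\Sigma'-\Sigma)\Theta'$, the fitted precision matrix is within $C\|\widehat\Sigma-\Sigma\|_{\max}$ of the true one in maximum norm. Also $\|(I-W)^{-1}\|_\infty\le\kappa$, so the centred coordinates of $y_t$ are uniformly sub-Gaussian. Bernstein's inequality and a union bound give

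$$\|\widehat\Sigma-\Sigma\|_{\max}=O_p\big(\sqrt{\log N/T}\big)$$

uniformly. As $\ell\le2$, (S.4) proves the first claim of (a). If $s<d/2$, each row has a link on which $A$ and $\widehat A$ both vanish. Hence $|\widehat\rho/\rho-1|\le\kappa d\,\ell(\widehat W,W)$, which proves the second.

For (b), apply (2.4) with $\rho=1/2$ and $\tau=1/8$ simultaneously to $\lfloor N/\{2(d+1)^2\}\rfloor$ pairs of units with disjoint sets $\{i\}\cup\mathcal N_i$. Both resulting parameters satisfy R1. With $\mu=0$ they give the same Gaussian law. Each altered row differs by $\tau$ in one entry, so $\ell(W,W')$ is bounded below by a positive constant depending on $d$. The triangle inequality completes the proof. ∎

### S.4 Two algebraic lemmas

The first lemma is a standard dimension count, of the kind used by Bendory et al. (2024).

**Lemma 2.** *Let $\Phi(x,\vartheta)$ be a polynomial map, with $x\in\mathbb R^n$ and $\vartheta\in\mathbb R^p$. The set of $x$ for which some $\vartheta$ satisfies $\Phi(x,\vartheta)=0$ and $\operatorname{rank}\partial_x\Phi(x,\vartheta)>p$ lies in the zero set of a non-zero polynomial.*

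*Proof.* Near each such pair, the implicit function theorem places the zeros of $\Phi$ in a manifold of dimension $n+p-(p+1)=n-1$. Countably many neighbourhoods cover these pairs, so their projection to $\mathbb R^n$ is null. The projection is semialgebraic by the Tarski–Seidenberg theorem, and a semialgebraic null set lies in a proper algebraic set. ∎

For an $N\times N$ matrix $V$, write $v_i(y)=\sum_kV_{ik}y_k$, where $y_1,\dots,y_N$ are indeterminates.

**Lemma 3.** *(a) The quadratic forms $\{y_lv_i:(i,l)\in G\}$ span a space of dimension at least*

$$\frac12\sum_l\dim\operatorname{span}\{v_i:l\in\mathcal N_i\}. \tag{S.6}$$

*This is at least $\frac12\sum_{i\in I}|\mathcal N_i|$ for any linearly independent set $I$ of rows of $V$.*

*(b) If $G$ is as in Theorem 4(b) and $d\ge2$, the forms $\{y_lv_i+y_iv_l:(i,l)\in G\}$ span a space of dimension at least $c_\kappa d\operatorname{rank}V$, where $c_\kappa>0$.*

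*Proof.* (a) For each $l$, choose a basis of $\operatorname{span}\{v_i:l\in\mathcal N_i\}$ with distinct leading variables, and multiply it by $y_l$. In lexicographic order, each leading monomial $y_ky_l$ arises at most twice. Polynomials with distinct leading monomials are independent. The last assertion follows by counting only the rows in $I$.

(b) Put $r=\operatorname{rank}V$. Let $V_{IK}$ be a largest non-singular submatrix with $I\cap K=\emptyset$, and let $r'$ be its size. We give two lower bounds.

First, put each unit in a set $L$ independently with probability $1/2$. Keep the forms with $i\in I\setminus L$ and $l\in L$. Consider only the coefficients of $y_ky_l$ with $k\in K\setminus L$ and $l\in L$. The terms $y_iv_l$ do not contribute to them, so the dimension is at least

$$\sum_{l\in L}\operatorname{rank}V_{(I\cap\mathcal N_l)\setminus L,\ K\setminus L}.$$

Keeping each row, or each column, with probability $1/2$ retains at least half the rank in expectation. The expected sum is thus at least $\frac18\sum_l\operatorname{rank}V_{I\cap\mathcal N_l,\,K\setminus\{l\}}$. Each matrix here comes from independent rows by deleting at most one column, so its rank is at least half its number of non-zero rows. A given row becomes zero for at most one $l$. The dimension is therefore at least $(d-1)r'/16$.

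Second, let $O$ be the complement of $I\cup K$. By maximality of $r'$,

$$V_{OO}=V_{OK}V_{IK}^{-1}V_{IO}+\operatorname{diag}(\zeta)$$

for some vector $\zeta$, which has at least $r-5r'$ non-zero entries. A linear relation among the forms indexed by links within $O$ is a symmetric matrix $Z$, supported on those links, with $ZV+V^{\mathrm T}Z=0$. The $O\times K$ block gives $Z_{OO}V_{OK}=0$. The $O\times O$ block then gives $Z_{il}(\zeta_i+\zeta_l)=0$. So the dimension is at least the number of links within $O$ with $\zeta_i+\zeta_l\ne0$.

Every triangle within $O$ that meets the support of $\zeta$ contains such a link. There are at least $(r-5r')d^2/(3\kappa)-r'\kappa^2d^2$ of these triangles, and each link lies in at most $\kappa d$ of them. If $r'\le r/(16\kappa^3)$, this gives dimension at least $rd/(6\kappa^2)$. Otherwise the first bound suffices. ∎

### S.5 Proofs of Theorems 3 and 4 and of Corollary 1

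**Proof of Theorems 3(a) and 4.** Suppose distinct parameters $(\delta,A,\Omega)$ and $(\delta',A',\Omega')$ give the same $\Theta$. Put $B=I-W$ and $B'=I-W'$. Regard

$$\Phi=B^{\mathrm T}\Omega B-B'^{\mathrm T}\Omega'B'$$

as a polynomial in the raw weights $x$, treating the row multipliers $\delta_r(D_r)_{ii}$ and $\delta_r'(D_r)_{ii}$ as free parameters. In each case below, we express $\Phi$ using fewer parameters than $\operatorname{rank}\partial_x\Phi$. There are finitely many support patterns and hence finitely many such expressions. Lemma 2 then proves the result.

In every case, the derivative of $y^{\mathrm T}\Phi y$ with respect to $(X_r)_{il}$ has the form $-2y_lv_i(y)$, so Lemma 3(a) applies. For symmetric weights it is $-2(y_lv_i+y_iv_l)$. We describe $V$ up to non-zero scalings of its rows, which affect none of the bounds.

*Case 1: $\delta$ and $\delta'$ are linearly independent.* The matrix for expert $r$ is $V_r=\delta_r\Omega B-\delta_r'\Omega'B'$. The invertible matrix $\Omega B$ is a linear combination of two of the $V_r$, so one of them has rank at least $N/2$. There are at most $2N(s+M+q)$ parameters, where $q=1$ under M2.

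Under Theorem 4(a), the derivative has rank at least $dN/4$, which is larger. Under Theorem 3(a), applying (3.1) to pairs shows that each $G_r$ has at most one unit of degree below $\sigma$. Also $N\ge\sigma>4$. The derivative has rank at least $\sigma(N/2-1)/2\ge\sigma N/8$, which is again larger.

*Case 2: $\delta'=\lambda\delta$ with $\lambda\ne0$.* Put

$$C=B,\qquad C'=B'/\lambda,\qquad \widetilde\Omega=\lambda^2\Omega',\qquad \Gamma=\Omega-\widetilde\Omega,\qquad E=C-C'.$$

The expert terms cancel in $E=(I-A)-(I-A')/\lambda$. This matrix is $(2s+1)$-sparse and does not depend on $x$. It is non-zero, since otherwise the two parameters coincide. We differentiate with respect to the weights of one expert whose coefficient is non-zero. The corresponding matrix is

$$V=\Omega C-\widetilde\Omega C'=-C^{-\mathrm T}E^{\mathrm T}C'^{-\mathrm T}\Theta. \tag{S.7}$$

*Case 2 under Theorem 3(a).* Let $R$ be the set of rows in which $E$ or $\Gamma$ is non-zero. If $\lambda\ne1$, it contains all rows. If $\lambda=1$, it cannot be a single row, because the rank-one matrix $\omega_i(e_i-w_i)(e_i-w_i)^{\mathrm T}$ determines $\omega_i$ and $w_i$. So $|R|\ge2$. Rows outside $R$ cancel identically in $\Phi$, which leaves at most $(2s+M+3)|R|$ parameters.

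Discard the possible unit of degree below $\sigma$. Divide the rest of $R$ into $R_+$, $R_-$ and $R_0$ according to the sign of $\Gamma_{ii}$. One of these sets has at least $|R|/6$ elements.

If $z^{\mathrm T}V=0$, put $u=C^{\mathrm T}\Omega z=C'^{\mathrm T}\widetilde\Omega z$. Computing $u^{\mathrm T}\Theta^{-1}u$ from the two factorizations of $\Theta$ gives $z^{\mathrm T}\Gamma z=0$. The rows of $V$ in $R_+$ are therefore independent, and so are those in $R_-$. By Lemma 3(a), the derivative has rank at least $\sigma|R_\pm|/2$.

For $i\in R_0$, row $i$ of $V$ is $\omega_i$ times the non-zero row $i$ of $E$. Group these rows by their first non-zero column. Each group $J$ has $|J|\le2s+1<\sigma$, so $|\mathcal N(J)|\ge\sigma|J|$. Rows chosen from different groups are independent. Thus (S.6) is at least $\frac12\sum_J|\mathcal N(J)|\ge\sigma|R_0|/2$.

In all, the derivative has rank at least $\sigma|R|/12>(2s+M+3)|R|$, as required.

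*Case 2 under Theorem 4.* Put $n=\operatorname{rank}E\ge1$. By (S.7), $\operatorname{rank}V=n$, so the derivative has rank at least $dn/2$. Identically in $x$,

$$\Phi=C^{\mathrm T}\Gamma C+E^{\mathrm T}\widetilde\Omega C+(C-E)^{\mathrm T}\widetilde\Omega E. \tag{S.8}$$

Since $\Phi=0$ at the given weights, $\operatorname{rank}\Gamma\le2n$.

A $k$-sparse matrix of rank $n$ has at most $kn$ non-zero rows, because $n$ of its columns span the others. So $E$ has at most $3sn$ non-zero rows and $\Gamma$ has at most $4qn$. Expression (S.8) therefore involves at most:

- $9s^2n$ entries of $E$;
- $8q^2n$ entries of $\Gamma$;
- $3qsn$ entries of $\widetilde\Omega$;
- $4qn+3qsn$ rows of $C$, each with at most $s+M$ parameters.

The total is at most $\{19qs(s+M)+8q^2\}n<dn/2$. This proves Theorem 4(a). For Theorem 4(b), use Lemma 3(b) in both cases. ∎

**Proof of Theorem 3(b).** The construction makes a few rows dependent outside a small block by changing few entries, as in the study of matrix rigidity (Valiant, 1977).

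Use only an expert matrix $W_0$ whose network attains $\sigma$. Choose $J$ with $2\le|J|\le\sigma$ and $|\mathcal N(J)|\le\sigma|J|$. Split it into $J_1$ and $J_2$, each of size at least $|J|/3$.

Start from $I-\rho W_0$. For each column in $\mathcal N(J)\setminus J$ and each $a=1,2$, change one entry in the rows $J_a$ so that the column sums to zero over $J_a$. Spread evenly, this takes at most $3\sigma+1$ changes per row and two per column.

Let $P$ be a small non-trivial rotation of $\mathbb R^J$ in the plane spanned by the indicators of $J_1$ and $J_2$. Put $D=\operatorname{diag}(P_{jj}^{-1})$. Obtain $B$ by setting the $J\times J$ block to $P^{\mathrm T}D$, and $B'$ by setting it to $PD$.

The matrices $B$ and $B'$ are distinct, have unit diagonals, and have $4\sigma$-sparse adjustments. They satisfy M1 if $\rho$ and the angle are small. Within the rows $J$, the rotation fixes every column outside $J$. These rows of $B'$ are therefore $P^2$ times those of $B$, and $B^{\mathrm T}B=B'^{\mathrm T}B'$. ∎

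**Proof of Corollary 1.** Divide the plane around a unit into six sectors of angle $\pi/3$. Neighbours in the same sector are linked to one another, so the unit lies in at least $d(d-6)/12\ge d^2/16$ triangles. Theorem 4(b), with $q=M=1$, gives identification for $s\le c_\kappa\sqrt d$ outside the zero set of a non-zero polynomial in the symmetric raw weights.

For almost all locations, the distances $\ell_{ij}$, $i<j$, are linearly independent over the rationals, and so are their logarithms. Indeed, a non-trivial rational combination is analytic on the connected set of configurations of distinct points. It is not identically zero, because exactly one term becomes singular when a pair with non-zero coefficient collides.

Substituting either family of weights into the polynomial thus gives a non-trivial sum of real exponentials in $\theta$ with distinct exponents. Such a sum has finitely many real zeros.

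For the converse, let $J$ consist of $\lceil\sqrt d\,\rceil$ neighbours of one unit. If $h<\infty$, then $\mathcal N(J)$ lies in a disc of radius $2h$. This disc is covered by 36 squares of diameter at most $h$, each containing at most $\kappa d+1$ units. If $h=\infty$, then $N\le\kappa d+1$. In both cases $\sigma(G)\le C\kappa\sqrt d$, and Theorem 3(b) applies. ∎

## References

Bender, E. A. (1974). The asymptotic number of non-negative integer matrices with given row and column sums. *Discrete Mathematics* 10, 217–223.

Bendory, T., N. Dym, D. Edidin, and A. Suresh (2024). A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354.

Bhattacharjee, A. and C. Jensen-Butler (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics* 43, 617–634.

Bollobás, B. (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics* 1, 311–316.

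Boushehrian, A., S. Salehkaleybar, and N. Kiyavash (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.

Chernozhukov, V., C. Huang, and W. Wang (2021). Uniform inference on high-dimensional spatial panel networks. arXiv:2105.07424.

de Paula, Á., I. Rasul, and P. C. L. Souza (2025). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies* 92.

Drton, M., R. Foygel, and S. Sullivant (2011). Global identifiability of linear structural equation models. *Annals of Statistics* 39, 865–886.

Elek, G. (2007). The combinatorial cost. *L'Enseignement Mathématique* 53, 225–235.

Foygel, R., J. Draisma, and M. Drton (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics* 40, 1682–1713.

Gaboriau, D. (2000). Coût des relations d'équivalence et des groupes. *Inventiones Mathematicae* 139, 41–98.

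Ghassami, A., A. Yang, N. Kiyavash, and K. Zhang (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *Proceedings of the 37th International Conference on Machine Learning*.

Lam, C. and P. C. L. Souza (2019). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business and Economic Statistics*, accepted version.

Lewbel, A., X. Qu, and X. Tang (2025). Estimating social network models with link misclassification. arXiv:2509.07343.

Li, Y., Á. de Paula, and W. Wang (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

Rose, C. (2018). Identification of spillover effects using panel data. Working paper, University of Queensland.

Sipser, M. and D. A. Spielman (1996). Expander codes. *IEEE Transactions on Information Theory* 42, 1710–1722.

Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*, 162–176. Springer.

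Whittle, P. (1954). On stationary processes in the plane. *Biometrika* 41, 434–449.
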